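\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Minimal-norm selections determine all maximal monotone operators
exactly in reflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a real Banach space is reflexive if and only if any two maximal
monotone operators on it with the same minimal-norm selection coincide. On every
nonreflexive space we construct continuum many maximal monotone operators of
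type (FPV) which share their minimal-norm selection. If the space is also
separable, their common domain can be taken dense, and the value at the origin
can be any weak$^*$ closed convex subset of the dual unit ball containing zero.
In contrast, an operator of type (D) is recovered from its minimal-norm
selection in every Banach space, with no assumption on the norm. An arbitrary
maximal monotone operator is determined by its minimal-norm selections for all
equivalent norms taken together.
\end{abstract}

\section{Introduction}

The minimal-norm selection $A^\circ$ of a maximal monotone operator $A$ keeps
from each value $Ax$ only the elements of least norm. In a Hilbert space nothing
is lost in this way: two maximal monotone operators with the same minimal-norm
selection are equal. This theorem goes back to the work of Crandall and Pazy
\cite{CP} and of Brezis and Pazy \cite{BP} on contraction semigroups; see
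\cite[Chapter II]{Br}. It is the reason why such a semigroup, whose
infinitesimal generator is $-A^\circ$, comes from only one maximal monotone
operator.

Later work made the recovery of $Ax$ explicit. Borwein and Yao \cite{BY}
described $Ax$ through nearby values when the domain has interior points.
Hantoute and Nguyen \cite{HN} did so in Hilbert spaces without that condition.
In 2020, Nguyen and Khanh \cite{NK} showed that the support function of $Ax$ is
given by
\begin{equation}\label{intro}
\sigma_{Ax}(v)=\liminf_{t\downarrow0,\ w\to v}\la A^\circ(x+tw),w\ra
\end{equation}
when $X$ and $X^*$ are uniformly convex. In 2024, Tran, Nguyen and Hien
\cite[Theorem 4.1 and Corollary 4.2]{TNH} obtained \eqref{intro}, and the
uniqueness theorem which follows from it, without assuming reflexivity. They
need two kinds of hypotheses. The operators must be of Gossez type (D). In
addition, $X^*$ and $X^{**}$ must be strictly convex, and $X$ and $X^*$ must
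have Kadec--Klee properties. This leaves the question of which Banach spaces
admit the Hilbert space theorem in its original form, for all maximal monotone
operators.

Operators which are not of type (D) have been known since the example of Gossez
\cite{Go2}; many others are given in \cite{BBWY}. In 2026, Yang \cite{Ya}
disproved Rockafellar's sum conjecture on spaces having a subspace or a quotient
isomorphic to $c_0$ or $\ell^1$. Bo\c{t} \cite{Bo} exhibited a maximal monotone
operator whose domain has nonconvex closure, and which is therefore not of type
(FPV). To our knowledge, the literature contains no example of two distinct
maximal monotone operators with the same minimal-norm selection.

We answer the question completely: the spaces sought are the reflexive ones,
whatever their norm (Theorem \ref{T.char}). The main part of the proof is a
construction in an arbitrary separable nonreflexive space (Theorem
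\ref{T.main}). It produces one densely defined map $S$ and a countable dense
subset $D_0$ of its domain on which the values of a maximal monotone operator
$A$ with $A^\circ=S$ can be prescribed independently. For $x\in D_0$, the value
$Ax$ may be any weak$^*$ closed convex set which lies within distance one of
$Sx$ and has $Sx$ as its only element of least norm. All these operators are of
type (FPV), so $Ax$ is still determined by the full values of $A$ at the nearby
points $y\ne x$. The information is lost only in passing from $A$ to $A^\circ$.

Two positive results, valid in every Banach space, complete the picture. For
operators of type (D), formula \eqref{intro} and uniqueness hold with none of
the geometric hypotheses of \cite{NK,TNH} (Theorem \ref{T.D} and Corollary
\ref{C.D}). For arbitrary maximal monotone operators, uniqueness holds if the
minimal-norm selections agree for all equivalent norms (Theorem \ref{T.all}). In
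a nonreflexive space no finite family of norms is enough for this, and neither
is any family with uniform equivalence constants.

Section \ref{sec2} fixes the notation and lists the known facts that we use.
Section \ref{sec3} treats operators of type (D). The construction occupies
Section \ref{sec4}. In Section \ref{sec5} we pass to nonseparable spaces,
characterize reflexivity and consider families of norms.

\section{Preliminaries}\label{sec2}

All Banach spaces are real. We write $\la\cdot,\cdot\ra$ for the pairing between
$X^*$ and $X$, and $\mathbb B^*$ for the closed unit ball of $X^*$. The
\emph{support function} of a nonempty set $C\subset X^*$ is
$\sigma_C(v):=\sup_{x^*\in C}\la x^*,v\ra$, $v\in X$. A nonempty weak$^*$ closed
convex set is determined by its support function. Given $K\ge1$, a norm
$|\cdot|$ on $X$ is called \emph{$K$-equivalent} if
$K^{-1}\|\cdot\|\le|\cdot|\le K\|\cdot\|$. Its dual norm, also denoted by
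$|\cdot|$, satisfies the same inequalities.

An operator $A:X\rightrightarrows X^*$ has domain $D(A)$, range $R(A)$ and graph
$\Gr(A)$. A pair $(x,x^*)$ is \emph{monotonically related} to a set
$G\subset X\times X^*$ if $\la x^*-y^*,x-y\ra\ge0$ for all $(y,y^*)\in G$. The
operator $A$ is \emph{monotone} if every point of $\Gr(A)$ is monotonically
related to $\Gr(A)$. It is \emph{maximal monotone} if, in addition, no other
point is.

Let $A$ be maximal monotone. Its values are convex and weak$^*$ closed. If
$y_k\to x$ and $(y_k^*)$ is a bounded sequence with $y_k^*\in Ay_k$, then every
weak$^*$ cluster point of $(y_k^*)$ lies in $Ax$. Consequently,
\begin{equation}\label{usc}
\limsup_{k\to\infty}\la y_k^*,v\ra\le\sigma_{Ax}(v)\qquad\text{for all }v\in X.
\end{equation}
The \emph{minimal-norm selection} of $A$ is the operator
\[
A^\circ x:=\{x^*\in Ax:\ \|x^*\|\le\|y^*\|\text{ for all }y^*\in Ax\}.
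\]
By weak$^*$ compactness, $D(A^\circ)=D(A)$. The set $A^\circ x$ may have several
elements when $X^*$ is not strictly convex.

\begin{definition}[see \cite{Go1,Si}]
Let $A:X\rightrightarrows X^*$ be maximal monotone.
\begin{itemize}
\item[(i)] $A$ is of \emph{type (D)} if every $(x^{**},x^*)\in X^{**}\times X^*$
which is monotonically related to $\Gr(A)$ is the weak$^*\times$norm limit of a
bounded net in $\Gr(A)$.
\item[(ii)] $A$ is of \emph{type (FPV)} if, for every open convex set
$U\subset X$ meeting $D(A)$, each pair in $U\times X^*$ which is monotonically
related to $\Gr(A)\cap(U\times X^*)$ belongs to $\Gr(A)$.
\end{itemize}
\end{definition}

In a reflexive space every maximal monotone operator is of type (D), directly
from the definition. Subdifferentials of proper lower semicontinuous convex
functions are of type (D) in every Banach space \cite{Go1}. For $\varepsilon>0$
put
\[
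J_\varepsilon(x):=\{x^*\in X^*:\ \tfrac12\|x\|^2+\tfrac12\|x^*\|^2
\le\la x^*,x\ra+\varepsilon\}.
\]

\begin{theorem}[{\cite{Go1,MS}; see \cite[Theorem 2.1]{TNH}}]\label{T.range}
If $A$ is maximal monotone of type (D), then
$R(A+\lambda J_\varepsilon(\cdot-z))=X^*$ for all $z\in X$ and
$\lambda,\varepsilon>0$.
\end{theorem}

\begin{theorem}[{\cite{BR}; see \cite[Proposition 2.2]{NK}}]\label{T.BR}
Let $h$ be a proper lower semicontinuous convex function on a Banach space and
let $h(v)<+\infty$. Then there are $v_k\to v$ with $h(v_k)\to h(v)$ and
$\partial h(v_k)\ne\varnothing$.
\end{theorem}

\section{A representation formula for operators of type (D) in arbitrary Banach
spaces}\label{sec3}

In this section $X$ is any Banach space. We follow the scheme of \cite{NK,TNH},
which passes from the faces of $Ax$ to its support function. The difference lies
in the first step. We center the approximate resolvent at $x+tv$ instead of $x$,
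and norm convergence then comes from the inequality defining $J_\varepsilon$.

\begin{lemma}\label{L.face}
Let $A$ be maximal monotone of type (D). Let $x^*\in Ax$ and $v\in X$ satisfy
$\la x^*,v\ra=\sigma_{Ax}(v)$, and let $t_k\downarrow0$. Then there are
$w_k\in X$ and $y_k^*\in A(x+t_kw_k)$ such that $w_k\to v$ and $y_k^*\to x^*$ in
norm.
\end{lemma}

\begin{proof}
Apply Theorem \ref{T.range} with $z=x+t_kv$, $\lambda=1/t_k$ and
$\varepsilon=t_k^3$. We get $w_k\in X$ and $y_k^*\in A(x+t_kw_k)$ with
$t_k(x^*-y_k^*)\in J_{t_k^3}(t_k(w_k-v))$. Monotonicity gives
$\la y_k^*-x^*,w_k\ra\ge0$. Hence
\[
\tfrac12\|w_k-v\|^2+\tfrac12\|y_k^*-x^*\|^2
\le\la y_k^*-x^*,v-w_k\ra+t_k\le\la y_k^*-x^*,v\ra+t_k .
\]
It follows that $(y_k^*)$ and $(w_k)$ are bounded, so $x+t_kw_k\to x$. By
\eqref{usc}, the upper limit of the right-hand side is at most
$\sigma_{Ax}(v)-\la x^*,v\ra=0$.
\end{proof}

\begin{theorem}\label{T.D}
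Let $X$ be a Banach space and let $A:X\rightrightarrows X^*$ be maximal monotone
of type (D). Choose $s(y)\in A^\circ y$ for each $y\in D(A)$. Then, for
$x\in D(A)$ and $v\in X$,
\begin{equation}\label{formula}
\sigma_{Ax}(v)=\liminf_{t\downarrow0,\ w\to v}\la s(x+tw),w\ra ,
\end{equation}
where $w=v$ is allowed and the pairing is read as $+\infty$ if
$x+tw\notin D(A)$.
\end{theorem}

\begin{proof}
Denote the right-hand side by $\ell(v)$. The function $\ell$ is lower
semicontinuous. For $x^*\in Ax$, monotonicity gives
$\la x^*,w\ra\le\la s(x+tw),w\ra$, so $\sigma_{Ax}\le\ell$.

Suppose that $\partial\sigma_{Ax}(v)\ne\varnothing$. Since $Ax$ is weak$^*$
closed and convex, this means that $\la x^*,v\ra=\sigma_{Ax}(v)$ for some
$x^*\in Ax$. Take $t_k,w_k,y_k^*$ from Lemma \ref{L.face}. The sequence
$s(x+t_kw_k)$ is bounded, because $\|s(x+t_kw_k)\|\le\|y_k^*\|$. From $w_k\to v$
and \eqref{usc} we obtain
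\[
\ell(v)\le\limsup_{k\to\infty}\la s(x+t_kw_k),w_k\ra\le\sigma_{Ax}(v).
\]
By Theorem \ref{T.BR} and the lower semicontinuity of $\ell$, this inequality
extends to every $v$ with $\sigma_{Ax}(v)<+\infty$. For the remaining $v$ it is
trivial.
\end{proof}

In the resulting uniqueness statement, only one of the two operators has to be
of type (D).

\begin{corollary}\label{C.D}
Let $A,B$ be maximal monotone operators on a Banach space, with $A$ of type (D).
If $D(A)=D(B)$ and $A^\circ y\cap By\ne\varnothing$ for all $y\in D(A)$, then
$A=B$.
\end{corollary}

\begin{proof}
Choose $s(y)\in A^\circ y\cap By$ and let $x^*\in Bx$. As $B$ is monotone,
$\la x^*,w\ra\le\la s(x+tw),w\ra$ for all $t>0$ and $w\in X$. By
\eqref{formula}, $\la x^*,v\ra\le\sigma_{Ax}(v)$ for every $v$, that is,
$x^*\in Ax$. Thus $\Gr(B)\subset\Gr(A)$, and the maximality of $B$ gives
equality.
\end{proof}

\section{Maximal monotone operators with a common minimal-norm selection in
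separable nonreflexive spaces}\label{sec4}

In this section $X$ is separable and nonreflexive, and $K\ge1$ is fixed. The
plan is as follows. We list countably many quadratic functions $Q_j$ on
$X\times X^*$ and attach to each a sequence of segments, each lying over a single
point of $X$. The inner endpoints of the segments have least norm and always
belong to the graph. The outer endpoints exclude the pairs at which $Q_j$ is
sufficiently negative. They are admitted only if $Q_j$ is sufficiently positive
on the part of the graph built so far. These decisions make the operator
maximal, and they do not affect its minimal-norm selection.

Nonreflexivity enters only through the next lemma, a version of the triangular
systems of Pt\'ak \cite{Pt} and James \cite{Ja}. Triangular arrays also underlie
the examples in \cite{BBWY,Bo,Go2,Ya}.

\begin{lemma}\label{L.sys}
There exist a countable dense set $V\subset X$, a countable $\mathbb Q$-linear
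subspace $W\subset X^*$ separating the points of $X$, an element
$\xi\in X^{**}$, and bounded sequences $(e_n)_{n\ge1}\subset X$ and
$(f_n)_{n\ge0}\subset W$ such that
\begin{itemize}
\item[(i)] $\xi(f_m)=1$ for all $m$, $\la f_m,e_n\ra=1$ for $m<n$, and
$\la f_m,e_n\ra=0$ for $m\ge n$;
\item[(ii)] for each $c\in V$, $\la f_n,c\ra=0$ for all large $n$;
\item[(iii)] for each $c^*\in W$, $\la c^*,e_n\ra=\xi(c^*)$ for all large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V=\{d_k:k\ge1\}$ be dense in $X$, and let $(d_k^*)_{k\ge1}\subset X^*$
separate the points of $X$. Take $\xi\in X^{**}$ with
$\operatorname{dist}(\xi,X)>1$. If $Z\subset X$ is a finite-dimensional
subspace, the restriction of $\xi$ to $Z^\perp$ has norm
$\operatorname{dist}(\xi,Z)>1$. So some $f\in Z^\perp\cap\mathbb B^*$ satisfies
$\xi(f)=1$.

We choose $f_0,e_1,f_1,e_2,\dots$ in this order. Let $f_n$ be such a functional
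for $Z=\operatorname{span}\{d_k,e_k:1\le k\le n\}$. By Helly's theorem, choose
$e_n$ with $\|e_n\|\le\|\xi\|+1$ which agrees with $\xi$ on
$f_0,\dots,f_{n-1},d_1^*,\dots,d_n^*$. Properties (i)--(iii) hold if $W$ is the
rational span of all $f_k$ and $d_k^*$.
\end{proof}

For $n\ge1$ put $g_n:=f_{n-1}-f_n$. Then $\la g_m,e_n\ra=\delta_{mn}$ and
$\xi(g_m)=0$. By (ii), both $(f_n)$ and $(g_n)$ converge weak$^*$ to zero. Fix
$M\ge1$ bounding the norms of $\xi$ and of all $e_n,f_n,g_n$. Note that
$\|f_n\|\ge1/M$.

For $\tau=(c,c^*,t,\gamma)\in X\times X^*\times\mathbb R\times\mathbb R$ define
\[
Q_\tau(x,x^*):=\la x^*-c^*,x-c\ra-t\,\xi(x^*-c^*)+t\gamma .
\]
Enumerate $V\times W\times\mathbb Q_{>0}\times\mathbb Q$ as
$\tau_j=(c_j,c_j^*,t_j,\gamma_j)$, $j\ge1$, and write $Q_j:=Q_{\tau_j}$. By
Lemma \ref{L.sys}, there are pairwise disjoint infinite sets
$N_j\subset\{j,j+1,\dots\}$, $j\ge1$, such that
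\begin{equation}\label{orth}
\la f_n,c_i\ra=\la g_n,c_i\ra=0,\qquad\la c_i^*,e_n\ra=\xi(c_i^*)
\qquad(n\in N_j,\ 1\le i\le j).
\end{equation}
Put $N_0:=\{0\}$ and $N:=\bigcup_{j\ge0}N_j$. Define
\[
y_0:=0,\qquad y_n:=c_j+t_je_n\quad(n\in N_j,\ j\ge1).
\]
For $m\in N_i$ and $n\in N_j$ with $1\le i\le j$, \eqref{orth} gives
\begin{equation}\label{pair}
\la g_n,y_m\ra=t_i\delta_{mn},\qquad
\la f_n,y_m\ra=\begin{cases}t_i&\text{if }m>n,\\0&\text{if }m\le n.\end{cases}
\end{equation}
In particular, the points $y_n$, $n\in N$, are pairwise distinct. We call $n$
\emph{free} if $n=\min N_j$ for some $j\ge0$, and we set
\[
D:=\{y_n:n\in N\},\qquad D_0:=\{y_n:n\text{ is free}\}.
\]
The set $D_0$ is dense in $X$, because $\|y_n-c_j\|\le Mt_j$ for $n\in N_j$ and
every pair in $V\times\mathbb Q_{>0}$ occurs as some $(c_j,t_j)$.

We now define the segments. Put $y_0^*(\theta):=0$ and $\mu_0:=1$. For $j\ge1$,
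$n\in N_j$ and $\theta\in[-1,1]$ put
\begin{equation}\label{seg}
\begin{gathered}
\gamma_j(\theta):=\gamma_j+(1-\theta)\kappa_j,\qquad
b_n^*(\theta):=c_j^*+\gamma_j(\theta)g_n,\\
y_n^*(\theta):=b_n^*(\theta)-(1+\theta)\mu_jf_n,
\end{gathered}
\end{equation}
where $\kappa_j,\mu_j>0$ are still to be chosen. For $j\ge0$ the set
\[
P_j:=\{(y_n,\,y_n^*(\theta)+u^*):\ n\in N_j,\ 0\le\theta\le1,\
u^*\in\mathbb B^*\}
\]
is bounded. We choose the constants by induction on $j\ge1$. First take
$\kappa_j>0$ so large that
\begin{equation}\label{kappa}
Q_j(x,x^*)+t_j\kappa_j>2Mt_j+\|x-y_n\|
\quad\text{for all }(x,x^*)\in\bigcup_{i<j}P_i,\ n\in N_j.
\end{equation}
Next take $R_j\ge1$ with $\|y_n\|\le R_j$ and $\|b_n^*(\theta)\|+1\le R_j$ for
all $n\in N_j$ and $|\theta|\le1$. Finally take $\mu_j$ so large that
\begin{equation}\label{mu}
\mu_j>2|\gamma_j|+4M,\qquad\mu_j\ge3jK^2MR_j^2,\qquad
\mu_jt_i\ge2\mu_it_j\quad(1\le i<j).
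\end{equation}
Define $S:D\to X^*$ by $Sy_n:=y_n^*(0)$.

Only now do we bring in the values to be prescribed. Let $(C_x)_{x\in D_0}$ be
any family of weak$^*$ closed convex sets with
\begin{equation}\label{data}
Sx\in C_x\subset Sx+\mathbb B^*\qquad(x\in D_0).
\end{equation}
We define an operator $A$ with domain $D$, and the sets
$G_j:=\bigcup_{n\in N_j}\{y_n\}\times Ay_n$, by induction on $j$. Put $A0:=C_0$.
For $j\ge1$, call $j$ \emph{active} if
\begin{equation}\label{active}
Q_j>2Mt_j\quad\text{on }G_0\cup\dots\cup G_{j-1},
\end{equation}
and for $n\in N_j$ put
\[
Ay_n:=\begin{cases}
C_{y_n}&\text{if $n$ is free},\\
\{y_n^*(\theta):0\le\theta\le1\}&\text{if $n$ is not free and $j$ is active},\\
\{y_n^*(0)\}&\text{otherwise}.
\end{cases}
\]
Then $G_j\subset P_j$, and $G:=\Gr(A)$ is the disjoint union of the sets $G_j$.

\begin{lemma}\label{L.mon}
If $(x,x^*),(y,y^*)\in G$ and $x\ne y$, then $\la x^*-y^*,x-y\ra>0$.
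\end{lemma}

\begin{proof}
Let $j\ge1$, $n\in N_j$ and $\theta\in[0,1]$. Expand the product below, using
\eqref{orth}, $\la f_n,e_n\ra=0$ and $\la g_n,e_n\ra=1$. For every
$(x,x^*)\in X\times X^*$ we obtain
\begin{equation}\label{id}
\begin{split}
\la x^*-y_n^*(\theta),x-y_n\ra={}&Q_j(x,x^*)+(1-\theta)t_j\kappa_j\\
&+t_j\big(\xi(x^*)-\la x^*,e_n\ra\big)
+\la(1+\theta)\mu_jf_n-\gamma_j(\theta)g_n,x\ra .
\end{split}
\end{equation}

Now let $x=y_m$ and $y=y_n$, with $m\in N_i$ and $n\in N_j$. By symmetry we may
assume that either $i<j$, or $i=j$ and $m<n$. In both cases $j\ge1$. Write
$x^*=y_m^*(\theta')+u^*$ with $\theta'\in[0,1]$ and $u^*\in\mathbb B^*$.

If $m<n$, which includes the case $i=0$, then by \eqref{orth} and \eqref{pair}
the second line of \eqref{id} equals $t_j(\xi(u^*)-\la u^*,e_n\ra)$. If $m>n$,
then $1\le i<j$, and that line contains the additional term
\[
(1+\theta)\mu_jt_i-(1+\theta')\mu_it_j ,
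\]
which is nonnegative by \eqref{mu}. So, for all $\theta\in[0,1]$,
\begin{equation}\label{key}
\la x^*-y_n^*(\theta),x-y_n\ra\ge Q_j(x,x^*)+(1-\theta)t_j\kappa_j-2Mt_j .
\end{equation}

\textit{Case 1: $i<j$, and $n$ is free or $j$ is not active.} Here
$y^*\in y_n^*(0)+\mathbb B^*$. The conclusion follows from \eqref{key} with
$\theta=0$ and from \eqref{kappa}.

\textit{Case 2: $i<j$, $n$ is not free and $j$ is active.} Here
$y^*=y_n^*(\theta)$ for some $\theta\in[0,1]$. The conclusion follows from
\eqref{key} and \eqref{active}.

\textit{Case 3: $i=j$ and $m<n$.} Then $n$ is not free, so again
$y^*=y_n^*(\theta)$. Since $x-c_j=t_je_m$, we have
\begin{align*}
Q_j(x,x^*)&=t_j\big(\gamma_j(\theta')+\gamma_j+(1+\theta')\mu_j
+\la u^*,e_m\ra-\xi(u^*)\big)\\
&\ge t_j(\mu_j-2|\gamma_j|-2M)>2Mt_j
\end{align*}
by \eqref{mu}. We conclude by \eqref{key}.
\end{proof}

The next proposition gives maximality, in a local form.

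\begin{proposition}\label{P.max}
Let $(x,x^*)\in X\times X^*$ and $r>0$. If $(x,x^*)$ is monotonically related to
$\{(y,y^*)\in G:\|y-x\|<2r\}$, then $(x,x^*)\in G$.
\end{proposition}

\begin{proof}
We use a separation argument to write $(x,x^*)$ as a countable convex
combination of points of $G$. Lemma \ref{L.mon} will force this combination to
be trivial.

\textit{Step 1: a space of functions on $G$.} Let $\omega:G\to[1,\infty)$ be
equal to $\mu_j$ on $G_j$. Let $E$ be the space of functions $F:G\to\mathbb R$
for which the norm $\sup_G|F|/\omega$ is finite. Let $E_0$ be the subspace of
those $F\in E$ with $\mu_j^{-1}\sup_{G_j}|F|\to0$. We write functions on $G$ as
expressions in the variable $(y,y^*)$.

If $(y,y^*)\in G_j$ with $j\ge1$, then $y=y_n$ and $y^*=b^*-(1+\theta)\mu_jf_n$,
where $n\ge j$, $0\le\theta\le1$, $\|b^*\|\le R_j$ and $\la f_n,y\ra=0$. Hence,
by \eqref{mu},
\begin{equation}\label{bounds}
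\|y\|\le\frac{\mu_j}j,\qquad|\la y^*,y\ra|\le\frac{\mu_j}j,\qquad
\|y^*\|\le3M\mu_j,\qquad-\xi(y^*)\ge\frac{\mu_j}2 .
\end{equation}
Moreover, for $u\in X$,
\[
|\la y^*,u\ra|\le\mu_j\Big(\frac{\|u\|}j+2\sup_{k\ge j}|\la f_k,u\ra|\Big).
\]
Therefore $\xi(y^*)$ belongs to $E$, and $E_0$ contains the functions
\begin{equation}\label{tests}
1,\qquad\la y^*,y\ra,\qquad\la u^*,y\ra\ \ (u^*\in X^*),\qquad
\la y^*,u\ra\ \ (u\in X).
\end{equation}

\textit{Step 2: separation.} For $\tau=(c,c^*,t,\gamma)$ consider
\begin{align*}
F_{c,c^*,t}(y,y^*):={}&Q_\tau(y,y^*)-Q_\tau(x,x^*)-2Mt(1+\|x^*\|)\\
={}&\la y^*,y-c\ra-\la x^*,x-c\ra-\la c^*,y-x\ra\\
&-t\,\xi(y^*-x^*)-2Mt(1+\|x^*\|).
\end{align*}
This function does not depend on $\gamma$. The map
$(c,c^*,t)\mapsto F_{c,c^*,t}\in E$ is affine, and it is continuous by
\eqref{bounds}. We claim that the convex set
\[
\mathcal F:=\{F_{c,c^*,t}:\ \|c-x\|<r,\ c^*\in\operatorname{span}W,\ 0<t<r/M\}
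\]
does not meet the open convex cone $\mathcal O:=\{F\in E:\inf_GF/\omega>0\}$.

Suppose that it does. As $\mathcal O$ is open, there is a common element
$F_{c,c^*,t}$ with $c\in V$, $c^*\in W$ and $t\in\mathbb Q$. Since
$\omega\ge1$, we have $F_{c,c^*,t}\ge\delta$ on $G$ for some $\delta>0$. Choose
$\gamma\in\mathbb Q$ such that $\tau=(c,c^*,t,\gamma)$ satisfies
\[
-\delta<\eta:=Q_\tau(x,x^*)+2Mt\|x^*\|<0 .
\]
Then $\tau=\tau_j$ for some $j$, and $Q_j=F_{c,c^*,t}+\eta+2Mt>2Mt$ on $G$. So
$j$ is active. For every $n\in N_j$ other than the first, we thus have
$(y_n,y_n^*(1))\in G$ and $\|y_n-x\|<2r$. Since $f_n$ and $g_n$ tend weak$^*$ to
zero, \eqref{id} gives
\[
\limsup_{n\in N_j,\ n\to\infty}\la x^*-y_n^*(1),x-y_n\ra\le\eta<0 .
\]
This contradicts the hypothesis and proves the claim.

By the Hahn--Banach theorem, there is a nonzero $\Lambda\in E^*$ with
$\Lambda\le0$ on $\mathcal F$ and $\Lambda\ge0$ on $\mathcal O$. The closure of
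$\mathcal O$ contains all nonnegative functions in $E$. So $\Lambda$ is a
positive functional, and $\Lambda(\omega)>0$.

\textit{Step 3: normalization.} Put $\alpha_j:=\Lambda(\one_{G_j})\ge0$, where
$\one$ denotes an indicator function. By positivity,
$\sum_j\alpha_j\mu_j\le\Lambda(\omega)$. Every $F\in E_0$ is the sum in $E$ of
the series $\sum_jF\one_{G_j}$. Hence
\begin{equation}\label{blocks}
\Lambda(F)=\sum_{j\ge0}\Lambda(F\one_{G_j}),\qquad
|\Lambda(F\one_{G_j})|\le\alpha_j\sup_{G_j}|F|\qquad(F\in E_0).
\end{equation}
If $\Lambda(1)=0$, then all $\alpha_j$ vanish, and $\Lambda=0$ on $E_0$. Since
$-\xi(y^*)\ge\omega/2-M-1$ on $G$, every element of $\mathcal F$ would then
satisfy
\[
\Lambda(F_{c,c^*,t})=t\Lambda(-\xi(y^*))\ge t\Lambda(\omega)/2>0,
\]
which is false. So we may assume that $\Lambda(1)=1$.

Let $t\downarrow0$ in the inequality $\Lambda(F_{c,c^*,t})\le0$. As $c^*$ runs
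through a linear space, we obtain
\begin{align}
\Lambda(\la c^*,y\ra)&=\la c^*,x\ra&&(c^*\in W),\label{bar}\\
\Lambda(\la y^*,y-c\ra)&\le\la x^*,x-c\ra&&(\|c-x\|<r).\label{var}
\end{align}

\textit{Step 4: decomposition over the points of $D$.} For $n\in N$, let
$\chi_n$ be the indicator function of $\{y_n\}\times Ay_n$. Put
\[
\lambda_n:=\Lambda(\chi_n)\ge0,\qquad
\beta_j:=\alpha_j-\sum_{n\in N_j}\lambda_n\ge0 .
\]
Clearly $\beta_0=0$. For $j\ge1$, Lemma \ref{L.sys} gives
\[
\Lambda(\la f_m,y\ra\one_{G_j})=\alpha_j\la f_m,c_j\ra
+t_j\Big(\alpha_j-\sum_{n\in N_j,\ n\le m}\lambda_n\Big)
\longrightarrow t_j\beta_j\qquad(m\to\infty).
\]
These numbers are bounded in absolute value by $M\alpha_j\mu_j$, which is
summable in $j$. Apply \eqref{bar} with $c^*=f_m$. By \eqref{blocks} and
dominated convergence,
\[
0=\lim_{m\to\infty}\la f_m,x\ra=\sum_{j\ge1}t_j\beta_j .
\]
Every $t_j$ is positive, so every $\beta_j$ is zero. For $F\in E_0$ it follows
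that
\[
\Big|\Lambda(F\one_{G_j})-\sum_{n\in N_j,\ n\le m}\Lambda(F\chi_n)\Big|
\le\Big(\alpha_j-\sum_{n\in N_j,\ n\le m}\lambda_n\Big)\sup_{G_j}|F|
\longrightarrow0 .
\]
Together with \eqref{blocks}, this yields
$\Lambda(F)=\sum_{n\in N}\Lambda(F\chi_n)$, with absolute convergence.

\textit{Step 5: conclusion.} If $\lambda_n>0$, define $z_n^*\in X^*$ by
$\la z_n^*,u\ra:=\lambda_n^{-1}\Lambda(\la y^*,u\ra\chi_n)$. By positivity,
$\la z_n^*,u\ra\le\sigma_{Ay_n}(u)$ for all $u\in X$. Since $Ay_n$ is weak$^*$
closed and convex, $z_n^*\in Ay_n$. If $\lambda_n=0$, put $z_n^*:=Sy_n$. By
Step 4, every function $F$ listed in \eqref{tests} satisfies
\[
\Lambda(F)=\sum_{n\in N}\lambda_nF(y_n,z_n^*).
\]
In particular, $\sum_n\lambda_n=1$. By \eqref{bounds} and
$\sum_j\alpha_j\mu_j<\infty$,
\[
\sum_n\lambda_n\big(\|y_n\|+\|z_n^*\|+|\la z_n^*,y_n\ra|\big)<\infty .
\]
As $W$ separates points, \eqref{bar} shows that $\sum_n\lambda_ny_n=x$. Put
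$z^*:=\sum_n\lambda_nz_n^*$ and
\[
\Delta:=\sum_n\lambda_n\la z_n^*,y_n\ra-\la z^*,x\ra
=\frac12\sum_{m,n}\lambda_m\lambda_n\la z_m^*-z_n^*,y_m-y_n\ra\ge0 .
\]
Inequality \eqref{var} now reads
\[
\Delta\le\la x^*-z^*,x-c\ra\qquad(\|c-x\|<r).
\]
Hence $\Delta=0$ and $x^*=z^*$. By Lemma \ref{L.mon}, $\Delta=0$ implies that
only one $\lambda_n$ is nonzero. Therefore $(x,x^*)=(y_n,z_n^*)\in G$.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{T.main}
Let $X$ be a separable nonreflexive Banach space and let $K\ge1$. There exist
countable dense sets $D_0\subset D\subset X$ with $0\in D_0$, and a map
$S:D\to X^*$ with $S0=0$, having the following property. For every family
$(C_x)_{x\in D_0}$ of weak$^*$ closed convex sets with
$Sx\in C_x\subset Sx+\mathbb B^*$, there is a maximal monotone operator $A$ of
type (FPV) with domain $D$ such that
\begin{itemize}
\item[(a)] $Ax=C_x$ for all $x\in D_0$;
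\item[(b)] for all $x\in D\setminus D_0$ and every $K$-equivalent norm, $Sx$ is
the only element of least norm in $Ax$.
\end{itemize}
In particular, $A^\circ=S$ whenever $Sx$ is the only element of least norm in
$C_x$ for each $x\in D_0$.
\end{theorem}

\begin{proof}
The objects $D_0$, $D$ and $S$ were constructed before the family \eqref{data}
was given. The corresponding operator $A$ satisfies (a) by definition. It is
monotone by Lemma \ref{L.mon}. It is maximal and of type (FPV) by Proposition
\ref{P.max}.

To check (b), let $n\in N_j$ with $j\ge1$, and let $|\cdot|$ be a $K$-equivalent
norm. By \eqref{seg} and \eqref{mu},
\[
|y_n^*(-1)|\le KR_j,\qquad|y_n^*(0)|\ge K^{-1}(\mu_j/M-R_j)\ge2KR_j .
\]
The convex function $\theta\mapsto|y_n^*(\theta)|$ is thus larger at $0$ than at
$-1$. So it is strictly increasing on $[0,1]$, which gives (b).
\end{proof}

\begin{remark}
The closure of $D$ is convex, but no such example can have a convex domain.
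Indeed, let $A,B$ be maximal monotone with the same convex domain, and suppose
that their values meet at each of its points. Given $x^*\in Ax$ and $y^*\in By$,
take $z^*\in Az\cap Bz$ with $z=(x+y)/2$. Then
$\la x^*,x-y\ra\ge\la z^*,x-y\ra\ge\la y^*,x-y\ra$, and maximality gives
$A=B$.\hfill$\Diamond$
\end{remark}

\begin{remark}
The map $S$ can be made cyclically monotone. Put $\varphi_0:=0$. At step $j$,
before choosing $\kappa_j$, take a number $\varphi_j$ such that
$\la Sy_m,y_n-y_m\ra\le\varphi_j-\varphi_i$ for $i<j$, $m\in N_i$ and
$n\in N_j$. Then require of $\kappa_j$, in addition to \eqref{kappa}, that
\[
\la c_j^*,y_m-y_n\ra-t_j(\gamma_j+\kappa_j)\le\varphi_i-\varphi_j
\qquad(i\le j,\ m\in N_i,\ n\in N_j).
\]
By \eqref{pair}, the left-hand side is at least $\la Sy_n,y_m-y_n\ra$ when
$m\ne n$. Setting $\varphi(y_n):=\varphi_j$ for $n\in N_j$, we get
$\la Sx,y-x\ra\le\varphi(y)-\varphi(x)$ for all $x,y\in D$, as required.

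On the other hand, there are several maximal monotone operators $A$ with
$A^\circ=S$. By Corollary \ref{C.D} none of them is of type (D), so none is a
subdifferential. This cannot happen in a Hilbert space, where cyclic
monotonicity passes from $A^\circ$ to $A$ \cite[Chapter II]{Br}.
\hfill$\Diamond$
\end{remark}

\section{A characterization of reflexive spaces by minimal-norm
selections}\label{sec5}

In this section $X$ is again an arbitrary Banach space. We first transfer the
construction from a separable subspace by the usual extension of an operator
along the annihilator.

\begin{proposition}\label{P.nonsep}
Let $X$ be a nonreflexive Banach space and let $K\ge1$. There are pairwise
distinct maximal monotone operators $A_\rho:X\rightrightarrows X^*$,
$0\le\rho\le1$, of type (FPV) such that, for every $K$-equivalent norm, the
minimal-norm selection of $A_\rho$ does not depend on $\rho$.
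\end{proposition}

\begin{proof}
By the Eberlein--\v{S}mulian theorem, $X$ has a separable nonreflexive closed
subspace $Y$. Apply Theorem \ref{T.main} in $Y$. Take for $C_0$ the closed ball
of radius $\rho$ about zero in $Y^*$, and take $C_x=\{Sx\}$ for the other
$x\in D_0$. Denote the resulting operator by $T_\rho$. Define
\[
A_\rho x:=\{x^*\in X^*:\ x^*|_Y\in T_\rho x\}\quad(x\in D),\qquad
A_\rho x:=\varnothing\quad(x\notin D).
\]
These operators are monotone. By the Hahn--Banach theorem they have domain $D$,
and their values at $0$ are pairwise distinct.

Let $U\subset X$ be an open convex set meeting $D$. Let $(x,x^*)\in U\times X^*$
be monotonically related to $\Gr(A_\rho)\cap(U\times X^*)$. For $y\in U\cap D$
we have $A_\rho y+Y^\perp=A_\rho y$. So $Y^\perp$ annihilates $x-y$, that is,
$x\in Y$. By the Hahn--Banach theorem, $(x,x^*|_Y)$ is monotonically related to
the part of $\Gr(T_\rho)$ over $U\cap Y$. Since $T_\rho$ is of type (FPV),
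$x^*\in A_\rho x$. The case $U=X$ shows that $A_\rho$ is maximal, and the
general case shows that it is of type (FPV).

A $K$-equivalent norm on $X$ restricts to a $K$-equivalent norm on $Y$. For the
latter, $Sx$ is the only element of least norm in $T_\rho x$. Hence the elements
of least norm in $A_\rho x$ are exactly the norm-preserving extensions of $Sx$,
whatever $\rho$ is.
\end{proof}

\begin{theorem}\label{T.char}
For a real Banach space $X$ the following assertions are equivalent.
\begin{itemize}
\item[(i)] $X$ is reflexive.
\item[(ii)] Formula \eqref{formula} holds for every maximal monotone operator
$A$ on $X$, every choice $s(y)\in A^\circ y$, and all $x\in D(A)$ and $v\in X$.
\item[(iii)] Any two maximal monotone operators $A,B$ on $X$ with
$A^\circ=B^\circ$ are equal.
\item[(iv)] There is $K\ge1$ such that two maximal monotone operators of type
(FPV) on $X$ are equal whenever their minimal-norm selections agree for every
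$K$-equivalent norm.
\end{itemize}
\end{theorem}

\begin{proof}
If $X$ is reflexive, all maximal monotone operators on it are of type (D), so
(ii) follows from Theorem \ref{T.D}. Assume (ii), and let $A^\circ=B^\circ$.
Then $D(A)=D(B)$, and the same $s$ can be used for both operators. Thus
$\sigma_{Ax}=\sigma_{Bx}$ for every $x\in D(A)$, which proves (iii). Assertion
(iii) implies (iv) with $K=1$. Finally, (iv) implies (i) by Proposition
\ref{P.nonsep}.
\end{proof}

The bound $K$ in (iv) cannot be omitted. For $v\in X$ put
\[
\|x^*\|_v:=\|x^*\|+|\la x^*,v\ra| .
\]
This is an equivalent weak$^*$ lower semicontinuous norm on $X^*$, so it is dual
to an equivalent norm on $X$.

\begin{theorem}\label{T.all}
Let $X$ be a Banach space, let $V\subset X$ be dense, and let
$A,B:X\rightrightarrows X^*$ be maximal monotone. If the minimal-norm selections
of $A$ and $B$ with respect to $\|\cdot\|_v$ agree for every $v\in V$, then
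$A=B$.
\end{theorem}

\begin{proof}
The hypothesis gives $D(A)=D(B)$. For $x$ in this set, it also gives
$Ax\cap Bx\ne\varnothing$ and
\[
\inf_{x^*\in Ax}\|x^*\|_v=\inf_{x^*\in Bx}\|x^*\|_v\qquad(v\in V).
\]
Since $\|\cdot\|_v\le(1+\|v-v'\|)\|\cdot\|_{v'}$, this equality holds for all
$v\in X$. Replace $v$ by $kv$, divide by $k$ and let $k\to\infty$. We find that
the intervals $\la Ax,v\ra$ and $\la Bx,v\ra$ have the same distance from zero.
They also have a common point. Therefore
\begin{equation}\label{pos}
\max\{0,\inf\la Ax,v\ra\}=\max\{0,\inf\la Bx,v\ra\}\qquad(v\in X).
\end{equation}

Given $x,y\in D(A)$, put $a:=\inf\la Ax,x-y\ra$ and $a':=\inf\la Ay,y-x\ra$.
Define $b$ and $b'$ in the same way from $B$. By monotonicity these four numbers
are finite, with $a+a'\ge0$ and $b+b'\ge0$. We claim that $a+b'\ge0$. If $a<0$,
then $a'>0$, so $b'=a'$ by \eqref{pos}. If $b'<0$, then $b>0$, so $a=b$ by
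\eqref{pos}. In both cases the claim follows, and in the remaining case it is
obvious.

Thus every point of $\Gr(A)$ is monotonically related to $\Gr(B)$. Since both
operators are maximal, $A=B$.
\end{proof}

\begin{corollary}
On a separable Banach space, there is a countable family of equivalent norms
whose minimal-norm selections together determine every maximal monotone
operator. A finite family with this property exists if and only if the space is
reflexive.
\end{corollary}

\begin{proof}
For the first assertion, take $V$ countable in Theorem \ref{T.all}. Finitely
many equivalent norms are $K$-equivalent for a common $K$, so the second
assertion follows from Theorem \ref{T.char}.
\end{proof}

\end{document}
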